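\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Norm}{Norm}

\title{\textbf{The Price of Confidence: Iterated Logarithms in the Tropical Limit of the Transformer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how slowly a Transformer with normalization layers can approach its high-confidence limit $\beta\to\infty$. For $L$ layers and a random prompt, the mean distance to the limit is at most an inverse power of the $(L-2)$-fold iterated logarithm of $\beta$. The number of logarithms is exact. It is attained by an attention-only network with two tokens, three coordinates and weights in $\{0,\pm1\}$. With six layers, this network is still far from its limit at $\beta=10^{10^{702}}$. If the normalization has the usual positive regularizer and confidence comes from growing gains, the exact number of logarithms is $L-1$. We also show that the limit need not be tropical: a finite-temperature Transformer is itself the $\beta\to\infty$ limit of a Transformer with three more layers.
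\end{abstract}

\section{Introduction}

A common way to analyze the Transformer \cite{Vaswani2017} is to send the inverse temperature $\beta$ of its attention to infinity. For one softmax this is justified by the estimate
\begin{equation}\label{eq:lse}
0\le \frac1\beta\log\sum_{j=1}^n e^{\beta x_j}-\max_j x_j\le\frac{\log n}{\beta}.
\end{equation}
Alpay and Senturk \cite{Alpay2026} apply this limit to every layer. They describe a deep network as a sequence of hard routing decisions, and ask how close models with finite $\beta$ come to that regime. Their argument shows that a head with a unique best key returns that key's value. (This differs from the max-plus product in their statement: scores $(1,0)$ and values $(0,0)$ give $0$, not $1$.)

The known quantitative results suggest that the regime is easy to reach. Yang, Strobl, Chiang and Angluin \cite{Yang2024} simulate hard attention at a temperature governed by the gap between scores. Br\"osamle and Eckstein \cite{Brosamle2026} convert particular hard-attention constructions into softmax networks. Su and Liu \cite{Su2026} prove exponentially small errors away from routing boundaries, in a model that excludes normalization. Without normalization, the gap argument gives a mean error of $\beta^{-\Omega(1)}$ at every depth (Lemma~\ref{lem:hard}).

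Our contribution is the answer for networks that contain normalization. Write $\exp^{(m)}$ and $\log^{(m)}$ for $m$-fold iterates. We show that the slowest mean error of an $L$-layer network has the form
\[
\bigl(\log^{(m)}\beta\bigr)^{-\Theta(1)},\qquad
m=\begin{cases}L-2&\text{with exact normalization},\\
L-1&\text{with a positive regularizer and growing gains}.\end{cases}
\]
Theorems~\ref{thm:lower} and~\ref{thm:gain} construct the slow networks, and Theorem~\ref{thm:upper} proves that no network needs more logarithms. Theorem~\ref{thm:reheat} shows that the limit, once reached, can be any softmax Transformer. We know of no earlier example whose rate is slower than every power of $\beta$, and of no earlier rate valid for all normalized networks.

Several ingredients are borrowed. Chiang and Cholak \cite{Chiang2022} used exact normalization to amplify a vanishing signal. Giannou et al.\ \cite{Giannou2023} multiplied numbers by linearizing the softmax. The upper bound uses the series of van den Dries, Macintyre and Marker \cite{DMM1997}, and adapts the standard calculus of grid-based series \cite{Hoeven2006}. The new mechanism is that a network can compute $1/\beta$ and use it to cancel its own confidence.

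\section{Preliminaries}

The constructions use only Definition~\ref{def:model}. The remaining tools serve the upper bounds.

\begin{definition}[Normalized Transformers]\label{def:model}
A \emph{prompt} is a list $X=(x_1,\dots,x_n)$ of tokens in $\R^d$. A \emph{head} is a pair $(B,W)$ of $d\times d$ matrices. It returns to token $i$ the vector
\[
\frac{\sum_j \exp(\beta\, x_i^\top Bx_j)\,Wx_j}{\sum_j \exp(\beta\, x_i^\top Bx_j)}.
\]
A \emph{feed-forward map} is $F(x)=U(U'x)^+$, where $z^+=\max\{z,0\}$ coordinatewise. Since $z=z^+-(-z)^+$, this form includes the residual connection and every linear map. Fix $\varepsilon\ge0$ and put
\[
\Norm(x)=\frac{x}{\sqrt{|x|^2+\varepsilon/\beta}},\qquad \Norm(0)=0.
\]
A \emph{layer} adds the outputs of its heads to each token, and then applies $\Norm$, $F$ and $\Norm$ in turn. It is \emph{attention-only} if $F$ is the identity. A network $T$ is a stack of $L$ layers whose weights do not depend on $\beta$, and $T_\beta(X)$ is its output. We set
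\[
T_\infty(X)=\lim_{\beta\to\infty}T_\beta(X),\qquad
\Delta_T(\beta)=\mathbb{E}\,\|T_\beta(X)-T_\infty(X)\|.
\]
Here the tokens are independent and uniform on the unit sphere, and $\|\cdot\|$ is the largest Euclidean length of a token. The limit always exists, as noted below.

For $\varepsilon=0$, this is the post-norm architecture with RMS normalization as defined in \cite{Zhang2019}. For $\varepsilon>0$, substitute $\hat x=\sqrt\beta\,x$. The softmax then has temperature $1$, and the normalization becomes $\hat x\mapsto\sqrt\beta\,\hat x/\sqrt{|\hat x|^2+\varepsilon}$. So this case is an ordinary Transformer with a \emph{fixed} regularizer, whose gains and embeddings have size $\sqrt\beta$. Parameter growth is a standard motivation for hard attention \cite{Merrill2021}.
\end{definition}

``Definable'' will refer to $\R_{\mathrm{an},\exp}$, the real field with the exponential and the restricted analytic functions. We use two published facts.

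\begin{itemize}
\item[(A)] This structure is o-minimal and has analytic cell decomposition \cite{DM1994}. In particular (see \cite{Dries1998}), a definable function of one variable $N$ is eventually analytic and monotone, and the germs of such functions at $+\infty$ form an ordered field $\cH$. A point can be chosen definably from each member of a definable family of nonempty sets. The members of a definable family of subsets of $\R$ have boundedly many components.
\item[(B)] The ordered exponential field $\cH$ embeds in the field of logarithmic-exponential series, and its image is closed under truncation \cite[\S\S2--3]{DMM1997}. Such a series is a formal real combination of a reverse well-ordered set of \emph{monomials}, and a truncation keeps the terms above a given monomial. The monomials form an ordered group. They are the exponentials of the series all of whose monomials exceed $1$. On infinitesimal series, $\exp$ is given by its Taylor expansion.
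\end{itemize}
The map $(\beta,X)\mapsto T_\beta(X)$ is definable and bounded. By (A), $T_\infty$ exists and is definable.

\begin{lemma}[Thin Sets]\label{lem:thin}
If a member $S$ of a definable family of subsets of $[-1,1]^k$ contains no ball of radius $r$, then $\operatorname{vol}S\le Cr$, where $C$ depends only on the family.
\end{lemma}

\begin{proof}
We recall the standard argument. Put $S_0=S$ and $S_j=\{x:x+[-r,r]e_j\subseteq S_{j-1}\}$. These sets form definable families. Each line in direction $e_j$ therefore meets $S_{j-1}$ in boundedly many intervals, and $\operatorname{vol}(S_{j-1}\setminus S_j)=O(r)$. A point of $S_k$ would be the center of a cube of side $2r$ inside $S$, so $S_k$ is empty.
\end{proof}

\begin{lemma}[The Fast Case]\label{lem:hard}
Replace $\Norm$ by a Lipschitz semialgebraic map that does not depend on $\beta$, such as the identity or $x/\sqrt{|x|^2+\varepsilon}$ with $\varepsilon>0$. Then $T_\infty$ is the hard-attention network with ties averaged, and $\Delta_T(\beta)=O(\beta^{-p})$ for some $p>0$.
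\end{lemma}

\begin{proof}
We use the gap argument, as in \cite{Yang2024}. Let $\gamma(X)$ be the least positive difference between two scores in one row of the hard-attention pass, or $1$ if there is none. Activations are bounded uniformly in $\beta$ and $X$, and the softmax is $O(\beta)$-Lipschitz in the scores. For $\beta\ge1$, the distance $D_l$ between the two passes after layer $l$ thus satisfies $D_{l+1}\le C(\beta D_l+e^{-\beta\gamma})$. Hence $D_L=O(\beta^Le^{-\beta\gamma})$.

Parametrize prompts by radial projection from a product of unit balls. The function $\gamma$ is positive and semialgebraic. So the inradius of $\{\gamma<r\}$ is a semialgebraic function of $r$ that tends to $0$, and it is bounded by a positive power of $r$. Apply Lemma~\ref{lem:thin} to this set with $r=\beta^{-1/2}$.
\end{proof}

\begin{lemma}[Fields of Bounded Growth]\label{lem:fields}
There are subfields $\R\subseteq K_0\subseteq K_1\subseteq\cdots$ of $\cH$ such that:
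\begin{enumerate}
\item[(i)] $K_l$ contains the square roots of its positive elements, and $\exp K_l\subseteq K_{l+1}$;
\item[(ii)] each $f\in K_l$ satisfies $|f(N)|\le\exp^{(l)}(N^C)$ for some $C$ and all large $N$;
\item[(iii)] each bounded $f\in\cH$ is within $o(1/N)$ of an element of $K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_l$ consist of the monomials that lie between $1/\exp^{(l)}(N^C)$ and $\exp^{(l)}(N^C)$ for some $C$. It is a group closed under square roots. Let $K_l$ consist of the germs whose series use only monomials in $G_l$. Factoring out the leading term and using the binomial series shows that $K_l$ is a field closed under positive square roots. The leading term also gives (ii).

Split $f\in K_l$ as $f_++f_0+f_-$, according to whether a monomial is above, equal to or below $1$. Then $e^{f_+}\in G_{l+1}$, and the Taylor series of $e^{f_-}$ uses only $G_l$. This proves (i). For (iii), keep the monomials of $f$ that exceed $N^{-2}$. The result lies in $\cH$ by (B).
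\end{proof}

\begin{definition}[Expansions in the Temperature]
Let $K$ be one of the fields $K_l$, and write $t=\sqrt\beta$. A \emph{region} is a set $\{N>N_0,\ t>R(N)\}$ with $R\in K$ and $R\ge1$. A \emph{scale} is a function
\[
\mu=t^k\exp(gt^2+ht),\qquad g,h\in K,\quad k\in\mathbb{Z}.
\]
Scales form a group, which we order lexicographically by $(g,h,k)$. A scale below $1$ is \emph{small}. An \emph{expansion} is a sum
\[
\nu\sum_{\alpha\in\mathbb{N}^r}c_\alpha\,\mu^\alpha,\qquad \mu^\alpha=\mu_1^{\alpha_1}\cdots\mu_r^{\alpha_r},
\]
where $\nu$ is a scale, the $\mu_j$ are small scales and $c_\alpha\in K$. We require all coefficients and exponents to be analytic on one common half-line, and $|c_\alpha|\le R^{1+|\alpha|}$ there for one $R\in K$ with $R\ge1$. The expansion is \emph{infinitesimal} if $\nu=1$ and $c_0=0$. Let $\cS(K)$ be the set of functions of $(N,t)$ that equal an expansion on some region. We identify functions that agree on a region.
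\end{definition}

\begin{lemma}[Calculus of Expansions]\label{lem:calc}
\leavevmode
\begin{enumerate}
\item[(a)] Expansions converge absolutely on a region. An infinitesimal one is at most $R/t$ in absolute value on a region, for some $R\in K$.
\item[(b)] $\cS(K)$ is a ring. If $u$ is infinitesimal and $\Phi$ is analytic at $0$, then $\Phi(u)-\Phi(0)$ is infinitesimal.
\item[(c)] Every nonzero $f\in\cS(K)$ equals $c\nu(1+u)$, with $c\in K\setminus\{0\}$, $\nu$ a scale and $u$ infinitesimal.
\item[(d)] $\cS(K)$ is a field, closed under $f\mapsto f^+$ and under square roots of sums of squares.
\item[(e)] Every bounded $f\in\cS(K)$ equals $f_0+f_1/t+(f_2+u)/t^2$, with $f_0,f_1,f_2\in K$ and $u$ infinitesimal.
\end{enumerate}
These operations introduce only products and quotients of the scales already present.
\end{lemma}

\begin{proof}
(a) We claim that a small scale is at most $R'/t$ on a region, for some $R'\in K$. If $g<0$, it is at most $e^{-t}$ once $t\ge1$ and $|g|t\ge|h|+|k|+1$. If $g=0>h$, use $e^{-|h|t}\le j!/(|h|t)^j$ with $j=|k|+1$. If $g=h=0$, then $k\le-1$. Both assertions now follow by summing a geometric series.

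(b) To multiply two expansions, concatenate their lists of small scales. To add them, do the same, and if their prefactors satisfy $\nu'<\nu$, also append $\nu'/\nu$.

An infinitesimal $u$ has $|c_\alpha|\le R^{2|\alpha|}$. In the variables $z_j=R^2\mu_j$, it is therefore majorized by $\prod_j(1-z_j)^{-1}-1$. So $\Phi(u)$ is majorized by a convergent power series in $z$ that does not depend on $N$. Its coefficients with respect to $\mu$ are polynomials in the $c_\alpha$, and they are bounded by $(CR^2)^{1+|\alpha|}$ for a constant $C$.

(c) By Dickson's lemma, every subset of $\mathbb{N}^r$ has finitely many minimal elements. The map $\alpha\mapsto\mu^\alpha$ is strictly decreasing in each coordinate. Hence each scale equals $\mu^\alpha$ for only finitely many $\alpha$, and every nonempty set of these scales has a largest member.

Collect the terms with equal scale. A collected coefficient that vanishes as a germ vanishes on the whole half-line, by analyticity. As $f\ne0$, there is a largest scale $\mu_*$ whose collected coefficient $c$ is nonzero. The terms above $\mu_*$ sum to zero by absolute convergence.

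Let $\alpha^1,\dots,\alpha^q$ be the minimal elements of $\{\alpha:\mu^\alpha<\mu_*\}$. Assign each $\alpha$ in this set to one $\alpha^j\le\alpha$, and write
\[
\frac{c_\alpha\mu^\alpha}{c\mu_*}=\frac{c_\alpha}{c}\cdot\frac{\mu^{\alpha^j}}{\mu_*}\cdot\mu^{\alpha-\alpha^j}.
\]
Append the $q$ small scales $\mu^{\alpha^j}/\mu_*$ to the list. After enlarging $N_0$ and $R$, the displayed terms form an infinitesimal expansion $u$, and $f=c\nu\mu_*(1+u)$.

(d) Inverses come from (c) and $\Phi(z)=1/(1+z)$. On a region, $f$ has the sign of its leading coefficient, so $f^+$ is $f$ or $0$. In a nonzero sum of squares the leading terms cannot cancel. The sum thus has the form $c\nu^2(1+u)$ with $c>0$, and its root is $\sqrt c\,\nu\sqrt{1+u}$.

(e) A scale above $1$ tends to infinity with $t$ for each large $N$. So the leading scale of $f$ is at most $1$. The only scales between $t^{-2}$ and $1$ are $1$, $t^{-1}$ and $t^{-2}$. Use (c) to subtract the leading term at most three times. What remains is zero or has leading scale below $t^{-2}$.
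\end{proof}

\section{The Rate of Tropicalization of Normalized Self-Attention}

We begin with the slow network. Its first layer makes an exponentially small number, its second layer converts that number into a multiple of $1/\beta$, and each later layer exponentiates the multiplier.

\begin{theorem}[Slow Convergence]\label{thm:lower}
Let $\varepsilon=0$ and $L\ge3$. There is an attention-only network $T$ with $L$ layers, $n=2$, $d=3$, at most two heads per layer and weights in $\{0,\pm1\}$, such that
\[
\Delta_T(\beta)=\Omega\bigl(1/\log^{(L-2)}\beta\bigr)\qquad(\beta\to\infty).
\]
\end{theorem}

\begin{proof}
Let $P=\operatorname{diag}(1,1,0)$ and $Q=I-P$. The heads $(B,W)$ are
\[
\begin{array}{ll}
\text{layer }1:&(0,-P)\ \text{ and }\ (I,-Q),\\
\text{layer }2:&(I,-P)\ \text{ and }\ (e_2e_3^\top,\,P),\\
\text{layers }3,\dots,L:&\bigl((e_1+e_2)e_3^\top,\,-P\bigr).
\end{array}
\]
Write the two unit tokens as $\bar x\pm\delta$. Their inner product is $1-2|\delta|^2$, so the scores $B=I$ produce the averages $\bar x\pm\tanh(\beta|\delta|^2)\,\delta$. Before normalization, layer $1$ therefore outputs
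\[
\pm\Bigl(P\delta+\bigl(1-\tanh(\beta|\delta|^2)\bigr)Q\delta\Bigr).
\]
On an antipodal pair $\pm x$, a head returns $\pm\tanh(\beta x^\top Bx)\,Wx$. Hence the tokens stay antipodal, and we follow the first.

Suppose $\delta$ is a positive multiple of $(\cos\varphi,\sin\varphi,s_0)$, with $0<\varphi<\pi/2$ and $s_0\ge1$. After layer $l$, the first token is $(\cos\varphi,\sin\varphi,s_l)/\sqrt{1+s_l^2}$, where
\begin{align}
s_1&=s_0\bigl(1-\tanh(\beta|\delta|^2)\bigr),\notag\\
\frac1{s_2}&=\frac{1-\tanh\beta}{s_1}+\frac1{s_1}\tanh\frac{\beta s_1\sin\varphi}{1+s_1^2},\label{eq:thermo}\\
s_{l+1}&=\frac{s_l}{2}\Bigl(1+\exp\frac{2\lambda\beta s_l}{1+s_l^2}\Bigr)\qquad(l\ge2).\label{eq:tower}
\end{align}
Here $\lambda=\cos\varphi+\sin\varphi\ge1$, and we used $1/(1-\tanh z)=(1+e^{2z})/2$. All the $s_l$ are positive and finite, so no zero vector is normalized. Since $|\delta|\le1$, the first term on the right of \eqref{eq:thermo} lies in $[0,1]$. Put $M_l=\beta s_l$.

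First fix the prompt and let $\beta\to\infty$. Then $\beta s_1\to0$, and \eqref{eq:thermo} gives $M_2\to1/\sin\varphi$. By \eqref{eq:tower}, every later $M_l$ also has a finite limit. Thus $s_L\to0$, and the third coordinate of the limiting output is $0$.

Now suppose that, for some $N\ge2$,
\begin{equation}\label{eq:window}
\sin\varphi\le\frac1{2N},\qquad 2N\le\beta\le\exp^{(L-2)}(N).
\end{equation}
By \eqref{eq:thermo}, $1/M_2\le1/\beta+\sin\varphi\le1/N$. We claim that $s_L\ge1$. Otherwise $s_2\le\dots\le s_L<1$, and \eqref{eq:tower} gives
\[
M_{l+1}\ge\tfrac12M_l\,(1+e^{M_l})\ge e^{M_l}\qquad(2\le l<L).
\]
Then $M_L\ge\exp^{(L-2)}(N)\ge\beta$, which contradicts $s_L<1$. So under \eqref{eq:window}, the third coordinate of the output is at least $1/\sqrt2$.

By rotation invariance, the direction of $\delta$ is uniform on the sphere. The conditions on $s_0$ and $\varphi$ therefore hold with probability
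\begin{equation}\label{eq:prob}
\frac{1-1/\sqrt2}{2}\cdot\frac{\arcsin(1/(2N))}{2\pi}=\Omega(1/N).
\end{equation}
For large $\beta$, take $N=\log^{(L-2)}\beta$.
\end{proof}

\begin{corollary}[A Tower in the Depth]\label{cor:tower}
There is a fixed set of prompts of probability more than $1/200$ on which the network of Theorem~\ref{thm:lower} is at distance at least $1/\sqrt2$ from its limit whenever $4\le\beta\le\exp^{(L-2)}(2)$. The upper endpoint exceeds $1618$ for four layers, $10^{702}$ for five and $10^{10^{702}}$ for six.
\end{corollary}

\begin{proof}
Take $N=2$ in \eqref{eq:window} and \eqref{eq:prob}.
\end{proof}

The second layer above normalizes an exponentially short vector, so a regularizer might be expected to help. When confidence comes from the gains, it makes the worst case slower, because it supplies the number $1/\beta$ one layer earlier.

\begin{theorem}[Slow Convergence with a Regularizer]\label{thm:gain}
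Let $\varepsilon>0$ and $L\ge2$. There is a network $T$ with $L$ layers, $n=2$ and $d=3$ such that $\Delta_T(\beta)=\Omega\bigl((\log^{(L-1)}\beta)^{-1/2}\bigr)$.
\end{theorem}

\begin{proof}
Write $(a,b,c)$ for the querying token and $(a',b',c')$ for the attended token.
\begin{itemize}
\item Layer $1$ has no heads, and $F(a,b,c)=(a^+,(-a)^+,0)$. All later layers use $F(a,b,c)=(a^+,b,(c-b)^+)$.
\item Layer $2$ has a head with score $-a(a'+b')$ and value $(-a',0,0)$, and a head with score $0$ and value $(0,0,2b'-2a')$.
\item Layers $3,\dots,L$ have one head, with score $-cb'$ and value $(-a',0,0)$.
\end{itemize}
Put $\theta=\varepsilon/\beta$, and assume $\theta\le1$. Normalization changes a squared length $\ell$ into $(1+\theta/\ell)^{-1}$. Suppose the tokens have first coordinates $\rho$ and $-\rho'$, where $0<\rho<1/2\le\rho'$. After layer $1$ they are $(a_1,0,0)$ and $(0,b_1,0)$, with $0<a_1<b_1$ and
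\begin{equation}\label{eq:ab}
a_1^{-2}=1+\theta(1+\theta)/\rho^2,\qquad b_1^{-2}=1+\theta(1+\theta)/\rho'^2.
\end{equation}

After each layer $l\ge2$ they have the form $(a_l,0,c_l)$ and $(0,b_l,0)$, with $a_l,b_l,c_l>0$. To see this, consider the second token first. It attends uniformly and becomes $(-a_{l-1}/2,\,b_{l-1},\,c)$ with $0\le c<b_{l-1}$. The first normalization multiplies this vector by at least $1/2$, and $F$ keeps only its middle coordinate. So $b_l^{-2}\le1+4\theta/b_{l-1}^2$, and $b_l=1-O(\theta)$.

The first token has its first coordinate multiplied by the weight that its first head gives to the second token. In layer $2$ it also receives the third coordinate $b_1-a_1$. The map $F$ leaves it unchanged. With $s_l=c_l/a_l$, we obtain
\begin{equation}\label{eq:gainrec}
s_2=\frac{b_1-a_1}{a_1}\bigl(1+e^{\beta a_1(b_1-a_1)}\bigr),\qquad
s_{l+1}=s_l\bigl(1+e^{\beta c_lb_l}\bigr).
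\end{equation}

Fix the prompt and let $\beta\to\infty$. By \eqref{eq:ab}, $\beta(b_1-a_1)$ is bounded. Since $c_l\le s_l$, \eqref{eq:gainrec} shows that every $\beta s_l$ is bounded. The weights on the second token thus stay away from $0$, so $a_l\to1$ and $c_l\to0$. The first token of $T_\infty$ is $(1,0,0)$.

Now let $\beta$ be large and $N=\log^{(L-1)}\beta$, and suppose that
\[
\frac{\varepsilon}{20N}\le\rho^2\le\frac{\varepsilon}{10N}.
\]
A coordinate of a uniform point on the sphere in $\R^3$ is uniform on $[-1,1]$, so these prompts have probability $\Omega(N^{-1/2})$. Uniformly over them, \eqref{eq:ab} gives $a_1=1-o(1)$ and
\[
\beta(b_1-a_1)=(1+o(1))\,\frac{\varepsilon}{2\rho^2}\ge4N.
\]
Hence $M_l=\beta s_l/4$ satisfies $M_2\ge Ne^N$.

Suppose that $s_L<1$, so that $4N/\beta\le s_2\le\dots\le s_L<1$. We show by induction that $c_l\ge s_l/2$. Just before the normalizations of layer $l$, the third coordinate of the first token is $b_1-a_1$ or $c_{l-1}$, and so is at least $N/\beta$. Two normalizations change the squared length $\ell$ into
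\[
(1+\theta+\theta^2/\ell)^{-1}\ge(1+\theta+\varepsilon^2/N^2)^{-1}\ge\tfrac12.
\]
Together with $s_l<1$, this gives $c_l\ge s_l/2$.

As $b_l\ge1/2$, \eqref{eq:gainrec} now yields $M_{l+1}\ge e^{M_l}$. Then $M_L\ge\exp^{(L-1)}(N)=\beta$, a contradiction. Therefore $c_L\ge a_L$, and the first token is at distance at least $1/\sqrt2$ from $(1,0,0)$.
\end{proof}

Both examples use the largest possible number of logarithms.

\begin{theorem}[Universal Rate]\label{thm:upper}
Let $T$ be any network with $L$ layers, with arbitrary real weights, width, number of heads and number of tokens. Put $m=L-2$ if $\varepsilon=0$ and $m=L-1$ if $\varepsilon>0$, and assume $m\ge1$. Then there is $p>0$ such that
\[
\Delta_T(\beta)=O\bigl((\log^{(m)}\beta)^{-p}\bigr).
\]
The exponent and the implied constant may depend on $T$, $n$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Put $\kappa(X)=\sup_{\beta>0}\sqrt\beta\,\|T_\beta(X)-T_\infty(X)\|$.

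\emph{Curves of prompts.} Let $X(N)$ be a prompt of unit tokens with coordinates in $K_0$. We show that, for some $C$ and all large $N$,
\begin{equation}\label{eq:curve}
\kappa(X(N))\le\exp^{(m)}(N^C).
\end{equation}
Suppose that the inputs of a layer lie in $\cS(K_j)$. Tokens have length at most $1$, so each score $f$ is bounded. By Lemma~\ref{lem:calc}(e),
\begin{equation}\label{eq:split}
e^{\beta f}=\exp(f_0t^2+f_1t)\cdot e^{f_2}\cdot e^{u}.
\end{equation}
This lies in $\cS(K_{j+1})$, and it lies in $\cS(K_j)$ if $f_2=0$. The rest of the layer consists of field operations, positive parts and square roots of sums of squares, since $\varepsilon/\beta=(\sqrt\varepsilon/t)^2$. By Lemma~\ref{lem:calc}(d), a layer raises the index $j$ by at most one. It does not raise the index if all its scores have $f_2=0$.

The scores of layer $1$ lie in $K_0$, so they have $f_2=0$. If $\varepsilon=0$, layer $1$ creates only scales of the form $\exp(gt^2)$. These form a subgroup that does not contain $t^{-2}$, so the scores of layer $2$ also have $f_2=0$. In both cases the output lies in $\cS(K_m)$.

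The output is bounded. By Lemma~\ref{lem:calc}(e) and (a), there is $R\in K_m$ such that $\|T_\beta-T_\infty\|\le R(N)/t$ at $X(N)$ for all large $N$ and all $t>R(N)$. For smaller $t$ the distance is at most $2$. So $\kappa(X(N))\le2R(N)$, and Lemma~\ref{lem:fields}(ii) gives \eqref{eq:curve}.

\emph{From curves to volume.} Let $\mathcal{O}$ be the product of $n$ punctured open unit balls. For $\omega\in\mathcal{O}$, let $X(\omega)$ have the tokens $\omega_i/|\omega_i|$. A uniform $\omega$ gives a uniform prompt. The sets
\[
S_y=\{\omega\in\mathcal{O}:\kappa(X(\omega))>\exp^{(m)}(y)\}
\]
form a decreasing definable family. Let $r(y)$ be the inradius of $S_y$. We claim that $r(y)\le y^{-p}$ for some $p>0$ and all large $y$.

If not, then by (A) we have $r(y)>y^{-p}$ eventually, for every $p>0$. The definable function
\[
y(N)=\min\Bigl\{e^N,\ \tfrac12\sup\{y:r(y)>1/N\}\Bigr\}
\]
then exceeds every power of $N$ eventually, and $r(y(N))>1/N$. Choose definably the center of a ball of radius $1/N$ inside $S_{y(N)}$. By Lemma~\ref{lem:fields}(iii), there is a curve $\omega(N)$ with coordinates in $K_0$ that lies in this ball for all large $N$. The coordinates of $X(\omega(N))$ also lie in $K_0$, but
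\[
\kappa\bigl(X(\omega(N))\bigr)>\exp^{(m)}(y(N)).
\]
This contradicts \eqref{eq:curve} and proves the claim.

By Lemma~\ref{lem:thin}, $S_y$ has probability $O(y^{-p})$. Take $y=\log^{(m)}(\beta^{1/4})$, which is $\Omega(\log^{(m)}\beta)$. The error is at most $\beta^{-1/4}$ outside $S_y$ and at most $2$ inside it. The theorem follows.
\end{proof}

We finally ask what the limit can be. In \eqref{eq:split}, hard attention sees only $f_0$. The factor $e^{f_2}$ survives the limit, and it can carry a whole softmax computation.

\begin{theorem}[Finite Temperature Inside the Limit]\label{thm:reheat}
Let $\varepsilon=0$, and let $T$ have $L$ layers and width $d$. There is a network $T'$ with $L+3$ layers and width $3d+3$ with the following property. Let $Z=(z_1,\dots,z_n)$ be a prompt of unit tokens, with $n$ even, on which $T_1$ never normalizes the zero vector. Give it positional signs $\sigma_i=(-1)^i$ by setting
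\[
x_i=(z_i,0,0,\sigma_i,\sigma_i,0)/\sqrt3\ \in\ \R^d\times\R^d\times\R^d\times\R^3.
\]
Then $T'_\infty(X)$ equals $T_1(Z)$ in the second block of coordinates, and is zero elsewhere.
\end{theorem}

\begin{proof}
Name the coordinates $(z,y,w,f,u,v)$. The signs are balanced. So a head with scalar query $q$, keys $\sigma_jk$ and values $\sigma_ja$ returns $a\tanh(\beta qk)$.

Layer $1$ uses query $f$ and key $f$, and adds the value $-f$ to $u$. Layer $2$ uses query $u$ and key $f$, and adds the value $f$ to $v$. Both layers are attention-only. All tokens have equal length throughout, and they become
\[
\lambda\,(z_i,0,0,\sigma_i,\sigma_i\eta,\sigma_i\eta'),\qquad
\eta=1-\tanh\frac\beta3,\qquad
\eta'=\tanh\frac{\beta\eta}{2+\eta^2}\sim\frac{\beta\eta}{2},
\]
where $\lambda\to1/\sqrt2$.

Layer $3$ has two heads for each coordinate of $z$, both with that coordinate as query. One has key $v$ and writes the value $2f$ into the corresponding coordinate of $y$. The other has key $u$ and writes the value $f$ into that of $w$. With $\tanh$ acting coordinatewise, they write
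\[
y_i=2\lambda\tanh(\beta\lambda^2\eta'z_i),\qquad w_i=\lambda\tanh(\beta\lambda^2\eta z_i).
\]
Since $\eta$ is exponentially small, both $y_i$ and $\beta w_i$ equal $\beta^2\lambda^3\eta\,(z_i+o(1))$. The feed-forward map erases everything except $y$ and $w$. After normalization, $y_i\to z_i$ and $\beta w_i\to z_i$.

Now copy the layers of $T$. Give each head $(B,W)$ the score $w_i^\top By_j$, and let $W$ and $F$ act on $y$ and on $w$ separately. Suppose that $y_i$ and $\beta w_i$ both tend to the current token $\zeta_i$ in the computation of $T_1(Z)$. Then $\beta w_i^\top By_j\to\zeta_i^\top B\zeta_j$, so the attention weights tend to those of $T_1$, and the attention step preserves the hypothesis. So does $F$, which is continuous and positively homogeneous. So does normalization, since $|y_i|^2+|w_i|^2\to|\zeta_i|^2>0$. Induction over the layers finishes the proof.
\end{proof}

\section{Discussion}

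These results give the worst-case answer to the question in \cite{Alpay2026} about finite $\beta$. For one softmax, \eqref{eq:lse} has an error of order $1/\beta$. Without normalization, a power of $\beta$ survives at every depth. With normalization, every further layer can cost one logarithm, and no layer can cost more. Theorem~\ref{thm:reheat} also limits what a tropical description can say: under exact normalization, a property of input--output maps such as piecewise linearity cannot hold for all limits unless it already holds at $\beta=1$.

The cause is visible in \eqref{eq:split}. Two scores can have the same limit and still differ by $f_2/\beta$. The max-plus picture records a tie, while the softmax gives the two tokens weights in the ratio $e^{f_2}$. Normalization both creates such differences and divides by the resulting weights, so the ratio in one layer becomes the exponent in the next.

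Our examples hold on open sets of prompts, but their weights are chosen to cancel exactly, and we make no claim about trained models. The way the limit is taken also matters: if the gains and a positive regularizer stay fixed while only the scores are scaled, Lemma~\ref{lem:hard} applies. The constants in Theorem~\ref{thm:upper} come from o-minimality and are not explicit. Bounding them in terms of the weights, and finding the exact rate for pre-norm networks, remain open.

\end{document}
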